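\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tA}{\tilde A}
\newcommand{\tP}{\tilde P}
\newcommand{\tQ}{\tilde Q}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}

\title{\bf The Exact Worst-Case Spectral Error of Low-Rank Approximation under Bounded Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How far can noise of a given size move the best rank-$p$ approximation $A_p$ of a matrix $A$? For positive semidefinite $A$ with eigengap $\delta_p=\lambda_p-\lambda_{p+1}\ge4\|E\|$, Tran, Vishnoi and Vu state the spectral norm bound $\|(A+E)_p-A_p\|\le7\|E\|\lambda_p/\delta_p$. We replace this inequality by an identity. For every positive semidefinite $A$ and every $\eps<\delta_p/2$, we determine the maximum of $\|(A+E)_p-A_p\|$ over all symmetric $E$ with $\|E\|\le\eps$. The maximum depends only on $\lambda_p$, $\lambda_{p+1}$ and $\eps$, and a perturbation of rank two attains it. The range of $\eps$ is optimal, since the maximum jumps at $\delta_p/2$. It follows that the best constant in the bound above is $1.23\ldots$, and that the spectral norm condition number of $A\mapsto A_p$ is $2\kappa^2/\sqrt{4\kappa^2-1}$, where $\kappa=\lambda_p/\delta_p$. We also obtain the exact sensitivity of rank-$p$ covariance approximation to the replacement of data records. For arbitrary rectangular matrices, we determine the worst-case error up to an additive $0.62\,\eps$. The proof tests the noise on a single vector and reduces the problem to three scalar inequalities.
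\end{abstract}

\section{Introduction}

Principal component analysis, spectral clustering and covariance compression all replace a matrix by its leading part. Let $A\in\R^{n\times n}$ be positive semidefinite (PSD), with eigenvalues $\lambda_1\ge\dots\ge\lambda_n\ge0$ and orthonormal eigenvectors $u_1,\dots,u_n$. The leading part is $A_p:=\sum_{i\le p}\lambda_iu_iu_i^\top$, a best rank-$p$ approximation of $A$ in every unitarily invariant norm \cite{EY,Mirsky}. Usually one has access only to $\tA:=A+E$, where $E$ is symmetric noise. One then computes $\tA_p$ by keeping $p$ eigenvalues of $\tA$ of largest modulus.

Write $\|\cdot\|$ for the spectral norm. If all we know about the noise is that $\|E\|\le\eps$, then the best available guarantee is
\[
\Omega_A(\eps):=\sup\big\{\|\tA_p-A_p\| : E=E^\top,\ \|E\|\le\eps\big\}.
\]
(When $\tA_p$ is not unique, the supremum runs over all choices.) This paper answers the following question: \emph{what is the value of $\Omega_A(\eps)$?}

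\head{Motivating application: differential privacy.}
The quantity $\Omega_A$ enters private data analysis twice. The Gaussian mechanism releases $\tA_p$ for a random $E$ \cite{DTTZ,MV22,MV25}, and $\Omega_A(\|E\|)$ bounds its error. Also, replacing $k$ data records of length at most one perturbs the covariance matrix by at most $k$ in norm. So $\Omega_A(k)$ controls the local sensitivity \cite{NRS} of $A_p$. In this second role the perturbation is adversarial, and the worst case is the relevant one.

\head{Earlier bounds and their limitations.}
The Eckart--Young--Mirsky theorem and Weyl's inequality give $\Omega_A(\eps)\le2(\lambda_{p+1}+\eps)$, which does not vanish with the noise. Let $\delta_p:=\lambda_p-\lambda_{p+1}$. The work closest to ours is that of Tran, Vishnoi and Vu, whose main theorem \cite[Theorem 2.1]{TVV} states that
\begin{equation}\label{eq:TVV}
\|\tA_p-A_p\|\le 7\,\|E\|\,\frac{\lambda_p}{\delta_p}\qquad\text{whenever }4\|E\|\le\delta_p .
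\end{equation}
Their method is contour bootstrapping. The version that they prove in detail \cite[Theorem 4.1]{TVV} has a further term of order $\|E\|\log(6\lambda_1/\delta_p)$. They ask where the threshold for the gap assumption lies.

Infinitesimal perturbations are better understood. The derivative of the truncation map is computed in \cite{FL,VCR}. Breiding and Vannieuwenhoven \cite{BV} show that its condition number in the \emph{Frobenius} norm is $\sigma_p/(\sigma_p-\sigma_{p+1})$, where the $\sigma_i$ are the singular values. For finite perturbations, Frobenius norm bounds appear in \cite{DWS,MV22,MV25}. More recent work gives row-wise bounds \cite{MTVZ} and expansions of singular subspaces with explicit remainders \cite{ZL}.

For the leading \emph{eigenspace}, the exact worst case is given by the $\sin2\theta$ theorem of Davis and Kahan \cite{DK}. We know of no counterpart for $A_p$ in the spectral norm, even in the limit $\eps\to0$. The difficulty is that the noise can both rotate eigenvectors and shift eigenvalues, at many scales at once, and these two effects need not commute.

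\head{Our contributions.}
\begin{itemize}
\item {\bf An exact formula.} We compute $\Omega_A(\eps)$ for every PSD matrix and every $\eps<\delta_p/2$ (Theorem~\ref{thm:main}). This gives the optimal constant in \eqref{eq:TVV} and the spectral norm condition number (Corollary~\ref{cor:const}).
\item {\bf The gap threshold.} For every PSD matrix, $\Omega_A$ jumps at $\delta_p/2$. From there on, the classical bound is tight up to a factor of four (Proposition~\ref{prop:beyond}).
\item {\bf General matrices.} For rectangular or indefinite matrices, the same formula is correct up to an additive $0.62\,\eps$ (Theorem~\ref{thm:general}).
\item {\bf Privacy.} We find the exact sensitivity of $A_p$ to replacing records, and we halve the gap required in \cite{TVV} for the Gaussian mechanism (Corollary~\ref{cor:dp}).
\end{itemize}

\section{Main results}

{\bf The exact worst-case error.}
Throughout, $1\le p<n$ and $\delta_p>0$. For numbers $a>b\ge0$, with $\delta:=a-b$, and for $0<\eps<\delta/2$, define
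\begin{equation}\label{eq:omega}
\omega(a,b,\eps):=\max_{0\le s\le\eps}\left\{\frac s2+\sqrt{\frac{s^2}{4}+\frac{a(a-s)(\eps^2-s^2)}{\delta(\delta-2s)}}\right\}.
\end{equation}

\begin{theorem}[\bf Exact spectral error -- PSD]\label{thm:main}
For every PSD matrix $A$ and every $0<\eps<\delta_p/2$,
\[
\max_{E=E^\top,\ \|E\|\le\eps}\|\tA_p-A_p\|=\omega(\lambda_p,\lambda_{p+1},\eps).
\]
The maximum is attained by a matrix $E=\eps(e_+e_+^\top-e_-e_-^\top)$, where $e_+,e_-$ is an orthonormal basis of $\operatorname{span}(u_p,u_{p+1})$.
\end{theorem}

Thus the dimension, the rank $p$ and all the other eigenvalues have no effect on the worst case. The variable $s$ in \eqref{eq:omega} is the amount by which the noise lowers $\lambda_p$ and raises $\lambda_{p+1}$. The rest of the noise rotates $u_p$ towards $u_{p+1}$. The theorem also holds for complex Hermitian matrices (Remark~\ref{rem:complex}).

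\head{Comparison to the Tran--Vishnoi--Vu bound.}
For $0<\eta<1/2$, put $C(\eta):=\omega(1,0,\eta)/\eta$.

\begin{corollary}[\bf Optimal constants and condition number]\label{cor:const}
Let $A$ be PSD and let $\kappa:=\lambda_p/\delta_p$.
\begin{enumerate}
\item[(i)] The ratio $\Omega_A(\eps)/\eps$ is nondecreasing on $(0,\delta_p/2)$, and
\[
\lim_{\eps\to0}\frac{\Omega_A(\eps)}{\eps}=\frac{2\kappa^2}{\sqrt{4\kappa^2-1}}.
\]
\item[(ii)] If $\|E\|\le\eta\delta_p$ with $0<\eta<1/2$, then $\|\tA_p-A_p\|\le C(\eta)\|E\|\lambda_p/\delta_p$. If $A$ has rank $p$, equality holds for some $E$ of norm $\eta\delta_p$.
\item[(iii)] The function $C$ is nondecreasing, with limits $2/\sqrt3$ at $0$ and $(1+\sqrt5)/2$ at $1/2$. Moreover, $1.23<C(1/4)<1.24$.
\end{enumerate}
\end{corollary}

Under the gap condition of \cite{TVV}, every PSD matrix therefore satisfies
\[
\eps\,\frac{\lambda_p}{\delta_p}<\Omega_A(\eps)<1.24\,\eps\,\frac{\lambda_p}{\delta_p}.
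\]
No logarithmic term is needed. The left inequality shows that the order of magnitude in \eqref{eq:TVV} cannot be lowered for any $A$, unless more is assumed about $E$. At $\kappa=1$, the limit in (i) is $2/\sqrt3$, the known norm of $2\times2$ triangular truncation \cite{ACN}.

\head{Comparison to the Davis--Kahan theorem.}
Let $P$ and $\tP$ be the orthogonal projections onto the ranges of $A_p$ and $\tA_p$. Apply Theorem~\ref{thm:main} to $A+cI$, divide by $c$, and let $c\to\infty$. The result is
\[
\|\tP-P\|\le\max_{0\le s\le\eps}\sqrt{\frac{\eps^2-s^2}{\delta_p(\delta_p-2s)}}=\sin\Big(\frac12\arcsin\frac{2\eps}{\delta_p}\Big).
\]
So the sharp eigenspace bound of \cite{DK} is a limiting case of our formula.

\head{Gap condition.}
The next statement is elementary. It shows that the range of $\eps$ in Theorem~\ref{thm:main} cannot be enlarged.

\begin{proposition}[\bf Beyond the threshold]\label{prop:beyond}
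Let $A$ be PSD. Then $\Omega_A(\eps)\le\lambda_{p+1}+2\eps$ for all $\eps>0$. If $\eps\ge\delta_p/2$, then $\Omega_A(\eps)\ge\max\{\lambda_p,\eps\}$. If in addition $\lambda_{p+1}+2\eps$ is an eigenvalue of $A$, then $\Omega_A(\eps)=\lambda_{p+1}+2\eps$.
\end{proposition}

By Corollary~\ref{cor:const}, $\Omega_A(\eps)\le\frac{1+\sqrt5}{4}\lambda_p<0.81\lambda_p$ for $\eps<\delta_p/2$. At $\eps=\delta_p/2$ the error jumps to at least $\lambda_p$, and from then on $2(\lambda_{p+1}+\eps)\le4\,\Omega_A(\eps)$. For worst-case noise, this answers the threshold question of \cite{TVV}.

\begin{table}[ht]
\centering\small
\caption{Spectral norm bounds for PSD $A$ and $\|E\|\le\eps$, with $\kappa=\lambda_p/\delta_p$.}
\medskip
\begin{tabular}{llll}
\toprule
& \bf Assumption & \bf Bound & \bf Equality\\
\midrule
Eckart--Young--Mirsky & none & $2(\lambda_{p+1}+\eps)$ & \\
Tran--Vishnoi--Vu \cite{TVV} & $\eps\le\delta_p/4$ & $7\kappa\eps$ & \\
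Corollary~\ref{cor:const} & $\eps\le\delta_p/4$ & $(1.23\ldots)\,\kappa\eps$ & rank $p$ and $\eps=\delta_p/4$\\
Theorem~\ref{thm:main} & $\eps<\delta_p/2$ & $\omega(\lambda_p,\lambda_{p+1},\eps)$ & every $A$ and every such $\eps$\\
\bottomrule
\end{tabular}
\end{table}

\head{Extension to general matrices.}
For a general matrix, $A_p$ denotes the truncated singular value decomposition.

\begin{theorem}[\bf General matrices]\label{thm:general}
Let $A$ be a real matrix with more than $p$ rows and more than $p$ columns. Let $\delta:=\sigma_p-\sigma_{p+1}$ and $0<\eps<\delta/2$, and put $\rho:=\sigma_p\sin\big(\frac12\arcsin\frac{2\eps}{\delta}\big)$. Then
\[
\rho\le\omega(\sigma_p,\sigma_{p+1},\eps)\le\max_{\|E\|\le\eps}\|\tA_p-A_p\|\le\frac\eps2+\sqrt{\frac{\eps^2}{4}+\rho^2}\le\rho+0.62\,\eps,
\]
where $E$ ranges over all real matrices of the same shape as $A$.
\end{theorem}

Since $\rho\ge\eps\sigma_p/\delta$, the ratio of the two ends tends to $1$ as $\sigma_p/\delta\to\infty$. The second inequality can be strict (Remark~\ref{rem:indef}).

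\head{Application: differentially private low-rank approximation.}
By a data set we mean a finite list of vectors $x_i\in\R^n$ with $\|x_i\|\le1$. Its covariance matrix is $\sum_ix_ix_i^\top$.

\begin{corollary}[\bf Sensitivity and utility]\label{cor:dp}
Let $A$ be PSD.
\begin{enumerate}
\item[(i)] Let $1\le k<\delta_p/2$ be an integer. In any data set with covariance matrix $A$, replacing $k$ records changes $A_p$ by at most $\omega(\lambda_p,\lambda_{p+1},k)$ in spectral norm. If $\lambda_{p+1}\ge k$, equality holds for some such data set and some replacement.
\item[(ii)] Let the entries of $E$ on and above the diagonal be independent copies of a fixed sub-Gaussian variable with mean $0$ and variance $1$. If $\delta_p\ge4.01\sqrt n$, then with probability $1-o(1)$ we have $\|\tA_p-A_p\|\le3.24\sqrt n\,\lambda_p/\delta_p$.
\end{enumerate}
\end{corollary}

The utility bound in \cite[Corollary 2.4]{TVV} requires $\delta_p\ge8.01\sqrt n$. Like that bound, part (ii) uses only the norm of the noise. Estimates that also use its direction, such as \cite[Theorem 2.2]{TVV}, can be smaller for random $E$.

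\section{Proof outline}\label{sec:outline}

The proof of Theorem~\ref{thm:main} has three steps. We first construct the extremal perturbation. We then show that certain triples of scalar polynomials, which we call certificates, give lower bounds on $\|E\|$ in terms of the error. Finally, we invert these bounds. The argument in this section is complete, except that the certificates are constructed in Section~\ref{sec:cert} and Proposition~\ref{prop:beyond} is proved, independently, in Section~\ref{sec:cons}.

Both sides of the theorem are homogeneous. In this section and in Section~\ref{sec:cert} we therefore normalize
\[
\lambda_p=1,\qquad b:=\lambda_{p+1}\in[0,1),\qquad\delta:=\delta_p=1-b .
\]
If $\|E\|<\delta/2$, Weyl's inequality shows that the $p$ largest eigenvalues of $\tA$ exceed $(1+b)/2$, while the others have modulus less than $(1+b)/2$. So $\tA_p$ is unique and depends continuously on $E$. We write $Q:=I-P$ and $\tQ:=I-\tP$.

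\head{Step 1: The extremal perturbation.}
Fix $s\in[0,\eps]$. The number
\begin{equation}\label{eq:K}
K(s):=\frac{\eps^2-s^2}{\delta(\delta-2s)}\quad\text{satisfies}\quad0\le K(s)<\frac{\delta+2s}{4\delta}<\frac12 .
\end{equation}
Choose $\varphi$ with $\sin^2\varphi=K(s)$. Put $\tilde u:=\cos\varphi\,u_p+\sin\varphi\,u_{p+1}$ and $\tilde u':=-\sin\varphi\,u_p+\cos\varphi\,u_{p+1}$. Let $\tA$ be obtained from $A$ by replacing
\[
u_pu_p^\top+b\,u_{p+1}u_{p+1}^\top\qquad\text{with}\qquad(1-s)\,\tilde u\tilde u^\top+(b+s)\,\tilde u'\tilde u'^\top .
\]
Then $E$ is supported on the plane spanned by $u_p,u_{p+1}$, where its matrix is
\[
\frac{\delta-2s}{2}\begin{pmatrix}\cos2\varphi&\sin2\varphi\\ \sin2\varphi&-\cos2\varphi\end{pmatrix}-\frac\delta2\begin{pmatrix}1&0\\0&-1\end{pmatrix}.
\]
This matrix has trace $0$ and determinant $-s^2-\delta(\delta-2s)\sin^2\varphi=-\eps^2$. Its eigenvalues are thus $\pm\eps$.

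On the same plane, $A_p-\tA_p=u_pu_p^\top-(1-s)\tilde u\tilde u^\top$ has trace $s$ and determinant $-(1-s)K(s)$. Its larger eigenvalue is the expression in braces in \eqref{eq:omega}. Taking the best $s$, we get a perturbation of the stated form with error $\omega:=\omega(1,b,\eps)$.

\head{Step 2: Lower bounds on the noise from scalar certificates.}
Now let $E$ be any symmetric matrix with $\|E\|<\delta/2$. Set
\[
\Delta:=A_p-\tA_p,\qquad L:=\|\Delta\|.
\]
Proposition~\ref{prop:beyond} gives $L\le b+2\|E\|<1$. At least one of $L$ and $-L$ is an eigenvalue of $\Delta$.

\begin{definition}\label{def:cert}
Let $0<L<1$ and $\mu\in\{L,-L\}$. A \emph{certificate of level $\gamma$ for $\mu$} consists of real polynomials $\ell(y)=\ell_0+\ell_1y$ and $R(y)=(r_0+r_1y)^2$, and a constant $h\ge0$, with the following properties.
\begin{itemize}
\item[(C1)] For all $t\in\R$,
\[
T(t):=t^2+\frac{\mu(\mu-t)}{1-\mu}\,\ell(1-t)-\frac{L^2}{1-L^2}\,R(1-t)-hL^2\ \ge\ \gamma .
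\]
\item[(C2)] $L^2\big(\ell_1-r_1^2-h-\ell_1^2/4\big)\ge\gamma$.
\item[(C3)] For all $x\in[0,b]$ and $y\in\R$,
\[
B_x(y):=(x-y)^2-(y+\mu)\,\ell(y)+R(y)+h(y^2-L^2)\ \ge\ \gamma .
\]
\end{itemize}
\end{definition}

The three conditions account for an eigenvalue of $A$ at $1$, at $+\infty$, and in $[0,b]$, respectively.

\begin{lemma}[\bf Certificate lemma]\label{lem:key}
Suppose that $\|E\|<\delta/2$, that $L=\|\Delta\|>0$, and that $\mu\in\{L,-L\}$ is an eigenvalue of $\Delta$. If there is a certificate of level $\gamma$ for $\mu$, then $\|E\|^2\ge\gamma$.
\end{lemma}

We prove this lemma at the end of the section. The level to aim for comes from solving the example of Step 1 for $\eps^2$. Define
\begin{equation}\label{eq:Phi}
g(t):=\frac{\delta(\delta-2t)}{1-t},\qquad\Phi_L(t):=t^2+L(L-t)\,g(t),\qquad\Psi(L):=\min_{0\le t\le\delta/2}\Phi_L(t).
\end{equation}
Since $(\delta-t)(1-t)-(\delta-2t)=bt+t^2$, we have
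\begin{equation}\label{eq:g}
0\le g(t)\le\delta(\delta-t)\le1\qquad\text{for }0\le t\le\delta/2 .
\end{equation}

\begin{lemma}[\bf Positive eigenvalue]\label{lem:pos}
If $0<L<1$ and $\Psi(L)<\delta^2/4$, then there is a certificate of level $\Psi(L)$ for $\mu=L$.
\end{lemma}

\begin{lemma}[\bf Negative eigenvalue]\label{lem:neg}
If $0<L<1$, then there is a certificate of level $\Psi(L)$ for $\mu=-L$.
\end{lemma}

\head{Step 3: Completing the proof of Theorem~\ref{thm:main}.}
For $s\in[0,\eps]$, the expression in braces in \eqref{eq:omega} is the larger root $\Lambda$ of the quadratic equation $\Phi_\Lambda(s)=\eps^2$. Hence $\Psi(\omega)\le\eps^2<\delta^2/4$. The choice $s=\eps$ shows that $\omega\ge\eps$. We claim that
\begin{equation}\label{eq:invert}
\Psi(L)>\eps^2\qquad\text{for all }L>\omega .
\end{equation}
Indeed, let $t\in[0,\delta/2]$. If $t\le\eps$, then $L$ exceeds the larger root, so $\Phi_L(t)>\eps^2$. If $\eps<t\le L$, then $\Phi_L(t)\ge t^2>\eps^2$. If $t>L$, then \eqref{eq:g} gives $\Phi_L(t)\ge t^2-L(t-L)>L^2>\eps^2$.

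Suppose now that $\|E\|\le\eps$ but $\|\tA_p-A_p\|>\omega$. As $\Psi$ is continuous, we can pick $L$ with $\omega<L<\|\tA_p-A_p\|$ and $\Psi(L)<\delta^2/4$. By the intermediate value theorem, $\|(A+\tau E)_p-A_p\|=L$ for some $\tau\in(0,1)$. Apply Lemmas~\ref{lem:key}--\ref{lem:neg} to the perturbation $\tau E$. They give $\eps^2\ge\|\tau E\|^2\ge\Psi(L)$, which contradicts \eqref{eq:invert}. \qed

\head{Proving the certificate lemma (Lemma~\ref{lem:key}).}
We bound $\|Ew\|$ from below for one vector $w$, by adding multiples of three quadratic constraints to $\|Ew\|^2$. Combining quadratic constraints in this way is the standard S-procedure \cite{PT}. The work lies in choosing $w$, the constraints and the multipliers.

\smallskip\noindent\emph{The test vector.}
Let $\Delta v=\mu v$ with $v\ne0$. Put
\[
w:=\tP v,\qquad z:=\tA w=\tA_pv=(A_p-\mu I)v .
\]
Both vectors lie in the range of $\tP$. Since $0<|\mu|<1$, the matrix $A_p-\mu I$ is invertible. So $z\ne0$, and hence $w\ne0$. In coordinates with respect to $u_1,\dots,u_n$,
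\begin{equation}\label{eq:coords}
v_i=\frac{z_i}{\lambda_i-\mu}\quad(i\le p),\qquad v_i=-\frac{z_i}{\mu}\quad(i>p).
\end{equation}
For a polynomial $f(y)=f_0+f_1y+f_2y^2$, write
\[
[f]_i:=f_0w_i^2+f_1w_iz_i+f_2z_i^2 .
\]
If $f\ge\gamma$ on $\R$, then $[f]_i\ge\gamma w_i^2$. Indeed, $[f]_i=w_i^2f(z_i/w_i)$ when $w_i\ne0$, and $[f]_i=f_2z_i^2\ge0$ otherwise. Since $Ew=z-Aw$,
\begin{equation}\label{eq:c0}
\|Ew\|^2=\sum_{i=1}^n\big[(\lambda_i-y)^2\big]_i .
\end{equation}

\noindent\emph{First constraint.}
The vector $\mu(v-w)=\mu\tQ v$ is orthogonal to $\ell_0w+\ell_1z$. By \eqref{eq:coords}, this says that
\begin{equation}\label{eq:c1}
\sum_{i\le p}\Big[\frac{\mu(y+\mu-\lambda_i)}{\lambda_i-\mu}\,\ell(y)\Big]_i-\sum_{i>p}\big[(y+\mu)\ell(y)\big]_i=0 .
\end{equation}

\noindent\emph{Second constraint.}
For $i\le p$, let $d_i:=1-L^2/\lambda_i^2>0$. Any $\zeta$ in the range of $P$ equals $A_p\zeta'$, where $\zeta':=\sum_{i\le p}(\zeta_i/\lambda_i)u_i$. Then $\tQ\zeta=\tQ\Delta\zeta'$ has norm at most $L\|\zeta'\|$, so
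\[
\|\tP\zeta\|^2\ge\sum_{i\le p}d_i\zeta_i^2 .
\]
In particular, $\tP$ maps the range of $P$ injectively into the range of $\tP$. Both have dimension $p$, so the map is onto. Thus $\xi:=r_0w+r_1z$ equals $\tP\zeta$ for some such $\zeta$. By Cauchy--Schwarz,
\[
\|\xi\|^2=\langle\xi,\zeta\rangle\le\Big(\sum_{i\le p}\xi_i^2/d_i\Big)^{1/2}\Big(\sum_{i\le p}d_i\zeta_i^2\Big)^{1/2}\le\Big(\sum_{i\le p}\xi_i^2/d_i\Big)^{1/2}\|\xi\| .
\]
Hence $\|\xi\|^2\le\sum_{i\le p}\xi_i^2/d_i$. As $\xi_i^2=[R]_i$, this reads
\begin{equation}\label{eq:c2}
\sum_{i>p}[R]_i-\sum_{i\le p}\frac{L^2}{\lambda_i^2-L^2}\,[R]_i\le0 .
\end{equation}

\noindent\emph{Third constraint.}
We have $Qz=Q\tA_pw=-Q\Delta w$. Therefore
\begin{equation}\label{eq:c3}
\sum_{i>p}[y^2]_i-L^2\sum_{i=1}^n[1]_i=\|Qz\|^2-L^2\|w\|^2\le0 .
\end{equation}

\noindent\emph{Combining the constraints.}
Add \eqref{eq:c1}, \eqref{eq:c2} and $h$ times \eqref{eq:c3} to \eqref{eq:c0}. We obtain
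\begin{equation}\label{eq:sum}
\|Ew\|^2\ge\sum_{i\le p}[T_{\lambda_i}]_i+\sum_{i>p}[B_{\lambda_i}]_i ,
\end{equation}
where, for $x\ge1$,
\[
T_x(y):=(x-y)^2+\frac{\mu(y+\mu-x)}{x-\mu}\,\ell(y)-\frac{L^2}{x^2-L^2}\,R(y)-hL^2 .
\]
By (C3), $B_{\lambda_i}\ge\gamma$ for $i>p$. It remains to show that $T_x\ge\gamma$ for every $x\ge1$. Write $y=x-t$, and let $\alpha:=(1-\mu)/(x-\mu)\in(0,1]$. Since $\ell$ is affine,
\[
\frac{\ell(x-t)}{x-\mu}=\alpha\,\frac{\ell(1-t)}{1-\mu}+(1-\alpha)\,\ell_1 .
\]
Next, Cauchy--Schwarz with the splitting $x+\mu=(1+\mu)+(x-1)$ gives
\[
R(x-t)=\big(r_0+r_1(1-t)+r_1(x-1)\big)^2\le(x+\mu)\Big(\frac{R(1-t)}{1+\mu}+r_1^2(x-1)\Big).
\]
Dividing by $x^2-L^2=(x+\mu)(x-\mu)$, we get
\[
\frac{R(x-t)}{x^2-L^2}\le\alpha\,\frac{R(1-t)}{1-L^2}+(1-\alpha)\,r_1^2 .
\]
It follows that
\[
T_x(x-t)\ge\alpha\,T(t)+(1-\alpha)\big(t^2-\mu\ell_1t+L^2(\ell_1-r_1^2-h)\big).
\]
Since $t^2-\mu\ell_1t\ge-L^2\ell_1^2/4$, conditions (C1) and (C2) give $T_x\ge\gamma$. Now \eqref{eq:sum} yields $\|Ew\|^2\ge\gamma\|w\|^2$. \qed

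\begin{remark}\label{rem:complex}
For Hermitian $A$ and $E$, define $[f]_i:=f_0|w_i|^2+f_1\operatorname{Re}(\bar w_iz_i)+f_2|z_i|^2$, replace squares of coordinates by squared moduli, and take the real part in the first constraint. The rest of the proof is unchanged.
\end{remark}

\section{Extension of Theorem~\ref{thm:main} to general matrices}

In this section we prove Theorem~\ref{thm:general}. Write $a:=\sigma_p$, $b:=\sigma_{p+1}$ and $\theta:=\frac12\arcsin(2\eps/\delta)<\pi/4$. Then $\eps=\delta\sin\theta\cos\theta$ and $\rho=a\sin\theta\ge\eps$.

\head{Lower bounds.}
Apply Step 1 of Section~\ref{sec:outline} to the block $\operatorname{diag}(a,b)$ in the singular value decomposition of $A$. This shows that the maximum is at least $\omega(a,b,\eps)$. For $s=\delta\sin^2\theta\le\eps$ we have $K(s)=\sin^2\theta$. The error in Step 1 is then at least $\|(A_p-\tA_p)\tilde u'\|=a\sin\theta$. Hence $\omega(a,b,\eps)\ge\rho$.

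\head{Upper bounds.}
Replace $A$ by $\left(\begin{smallmatrix}0&A\\A^\top&0\end{smallmatrix}\right)$, do the same for $E$, and replace $p$ by $2p$. This preserves $a$, $b$, $\|E\|$ and the error, so we may assume that $A$ and $E$ are symmetric. Let $P$ and $\tP$ be the spectral projections of $A$ and $\tA$ for the eigenvalues of modulus greater than $(a+b)/2$. By Weyl's inequality, both have rank $p$. We first show that
\begin{equation}\label{eq:weighted}
\|A_p\tQ\|\le\rho\qquad\text{and}\qquad\|\tA_pQ\|\le\rho .
\end{equation}
The argument is a weighted form of the commutator and continuity argument behind the $\sin2\theta$ theorem; see \cite{DK,Seel}.

Since $\tP$ commutes with $\tA$, we have $A\tP-\tP A=\tP E\tQ-\tQ E\tP$, and this has norm at most $\eps$. Put $V:=P\tP Q$. Then $P(A\tP-\tP A)Q=A_pV-V(A-A_p)$, so
\[
a\|V\|\le\|A_pV\|\le\eps+b\|V\| .
\]
It follows that $\|V\|\le\sin\theta\cos\theta$ and $\|A_pV\|\le\rho\cos\theta$.

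The matrix $S:=P\tQ P$ satisfies $S-S^2=VV^\top$. So it has no eigenvalue in the interval $(\sin^2\theta,\cos^2\theta)$. The same holds for each perturbation $\tau E$ with $0\le\tau\le1$. As $\|S\|$ is continuous in $\tau$ and vanishes at $\tau=0$, we get $\|S\|\le\sin^2\theta$. Thus $S\preceq VV^\top/\cos^2\theta$, and $\|A_p\tQ\|^2=\|A_pSA_p\|\le\rho^2$. Moreover, $\|Q\tP\|=\|P\tQ\|\le\sin\theta$, because $P$ and $\tP$ have equal rank. Therefore
\[
\|Q\tA_p\|=\|QA\tP+QE\tP\|\le b\sin\theta+\eps\le\rho .
\]
This proves \eqref{eq:weighted}.

Now let $\Delta:=A_p-\tA_p$. Assume $L:=\|\Delta\|>0$, and take $v\ne0$ with $\Delta v=\pm Lv$. We have the identities
\[
\tQ\Delta=\tQ A_p,\qquad Q\Delta=-Q\tA_p,\qquad P\Delta=A_p\tQ-PE\tP,\qquad\tP\Delta=-\tA_pQ-\tP EP .
\]
Apply them to $v$, and put $M:=\max\{\|Pv\|,\|\tP v\|\}$, which is positive since $\Delta v\ne0$. By \eqref{eq:weighted}, the first two give $\|\tQ v\|,\|Qv\|\le\rho M/L$. The last two then give $LM\le\rho^2M/L+\eps M$. Hence $L\le\eps/2+\sqrt{\eps^2/4+\rho^2}$.

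The excess of this bound over $\rho$ decreases with $\rho$. As $\rho\ge\eps$, it is at most $\frac{\sqrt5-1}{2}\eps<0.62\,\eps$. \qed

\begin{remark}[\bf Semidefiniteness is needed for the identity]\label{rem:indef}
Let $A=\operatorname{diag}(a,-a,b,-b)$ with $a>b>0$, and let $p=2$. Put $\kappa:=a/(a-b)$ and $\kappa':=a/(a+b)$. The derivative of the truncation map at $A$ is the entrywise product $H\mapsto D\circ H$ (Appendix~\ref{app}), where
\[
D=\begin{pmatrix}1&1&\kappa&\kappa'\\1&1&\kappa'&\kappa\\ \kappa&\kappa'&0&0\\ \kappa'&\kappa&0&0\end{pmatrix}.
\]
Let $v:=(\alpha,\alpha,\beta,\beta)^\top/\sqrt2$, with $\alpha,\beta>0$, $\alpha^2=2\kappa^2/(4\kappa^2-1)$ and $\beta^2=1-\alpha^2$. The maximum of $v^\top(D\circ H)v$ over symmetric $H$ with $\|H\|\le1$ is the trace norm of $D\circ vv^\top$. In the basis of sums and differences of paired coordinates, this matrix splits into two $2\times2$ blocks. Its trace norm is
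\[
\sqrt{\alpha^4+\alpha^2\beta^2(\kappa+\kappa')^2}+\alpha\beta(\kappa-\kappa')>\sqrt{\alpha^4+4\kappa^2\alpha^2\beta^2}=\frac{2\kappa^2}{\sqrt{4\kappa^2-1}} .
\]
By Corollary~\ref{cor:const}(i), the worst-case error exceeds $\omega(a,b,\eps)$ for all small $\eps$.
\end{remark}

\section{Constructing the certificates}\label{sec:cert}

We now prove Lemmas~\ref{lem:pos} and~\ref{lem:neg}. Recall that $b+\delta=1$ and $0<L<1$. Both proofs use the following two estimates.

First, put $c:=\delta^2/(1+\delta L/2)\le\delta^2$. The point $t=cL/2$ lies in $[0,\delta/2]$, and \eqref{eq:g} gives $g(t)\le\delta^2-\delta cL/2=c$. Evaluating $\Phi_L$ there, and using that $x-x^2/4$ increases on $[0,2]$, we get
\begin{equation}\label{eq:Psi}
\Psi(L)\le L^2\Big(c-\frac{c^2}{4}\Big)\le L^2\Big(\delta^2-\frac{\delta^4}{4}\Big).
\end{equation}
Second, since $1-b^2=\delta(2-\delta)$,
\begin{equation}\label{eq:slack}
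\delta-\frac{(1-b^2)^2}{4}=\delta b^2+\delta^2-\frac{\delta^4}{4}\ge\delta^2-\frac{\delta^4}{4}.
\end{equation}

\subsection{The positive eigenvalue -- Proof of Lemma~\ref{lem:pos}}

Let $s$ minimize $\Phi_L$ on $[0,\delta/2]$, and put $\gamma:=\Phi_L(s)=\Psi(L)$. From $g(t)=2\delta-(1-b^2)/(1-t)$ we see that $g'<0$. So $\Phi_L'(0)=-L\delta^2+L^2g'(0)<0$. Also, $\Phi_L(\delta/2)=\delta^2/4>\gamma$. Hence $0<s<\delta/2$ and $\Phi_L'(s)=0$.

Let $J:=-g'(s)>0$, and let $\hat g(t):=g(s)-J(t-s)$ be the tangent line of $g$ at $s$. Define $\ell$ by
\[
\ell(1-t):=(1-L)\,\hat g(t),\qquad\text{so that}\qquad\ell_1=(1-L)J>0 .
\]
Complete the certificate by setting
\[
N:=\max\{\ell_1-\delta,\,0\},\qquad R(1-t):=N(t-s)^2,\qquad h:=0 .
\]
Thus $r_1^2=N$. We claim that, for all $t\in\R$,
\begin{align}
t^2+L(L-t)\,\hat g(t)&=\gamma+(1+LJ)(t-s)^2,\label{eq:sq1}\\
(\delta-t)^2-(1+L-t)(1-L)\,\hat g(t)&=\gamma+(1-\ell_1)(t-s)^2 .\label{eq:sq2}
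\end{align}
The left side of \eqref{eq:sq1} has the same value and derivative at $s$ as $\Phi_L$. The left side of \eqref{eq:sq2} differs from it by
\[
\delta(\delta-2t)-(1-t)\hat g(t)=(1-t)\big(g(t)-\hat g(t)\big),
\]
which vanishes to second order at $s$. So both left sides are quadratics with value $\gamma$ and derivative $0$ at $s$. Comparing leading coefficients proves the claim.

\head{Verifying (C1).}
By \eqref{eq:sq1},
\[
T(t)=\gamma+\Big(1+LJ-\frac{NL^2}{1-L^2}\Big)(t-s)^2 .
\]
Since $N\le(1-L)J$, we have $NL^2/(1-L^2)\le LJ$. Hence $T\ge\gamma$.

\head{Verifying (C2).}
We show that
\begin{equation}\label{eq:slope}
c\le\ell_1\le1-b^2 .
\end{equation}
For the upper bound, put $t=1+L$ in \eqref{eq:sq2}. As $\gamma\le\delta^2L^2$ by \eqref{eq:Psi},
\[
(1-\ell_1)(1+L-s)^2=(b+L)^2-\gamma\ge(b+bL)(b+L+\delta L)\ge b^2(1+L)^2 .
\]
Therefore $1-\ell_1\ge b^2$.

For the lower bound, differentiate \eqref{eq:sq2} at $t=s$ to get
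\[
(1+L-s)\,\ell_1=2(\delta-s)-(1-L)g(s).
\]
So $\ell_1\ge c$ is equivalent to $W\ge0$, where
\[
W:=\big(2(\delta-s)-(1-L)g(s)\big)\Big(1+\frac{\delta L}{2}\Big)-\delta^2(1+L-s).
\]
Regard $W$ as a quadratic in $L$, with $s$ held fixed, and let $W_0$ and $W_1$ be its values at $0$ and $1$. Its leading coefficient is $\delta g(s)/2$, so
\[
W=(1-L)W_0+L\Big(W_1-(1-L)\frac{\delta g(s)}{2}\Big).
\]
Using \eqref{eq:g} and $s\le\delta/2\le1/2$, we find
\begin{align*}
W_0&\ge(2-\delta)(\delta-s)-\delta^2(1-s)=(1-\delta)\big(2\delta-(2+\delta)s\big)\ge0,\\
W_1&=(2-\delta)\big(\delta-(1+\delta)s\big)\ge\delta-2s\ge\frac{\delta^2(\delta-2s)}{2(1-s)}=\frac{\delta g(s)}{2}.
\end{align*}
Thus $W\ge0$, and \eqref{eq:slope} holds. By \eqref{eq:slope}, \eqref{eq:slack} and \eqref{eq:Psi},
\[
\ell_1-N-\frac{\ell_1^2}{4}=\min\Big\{\ell_1-\frac{\ell_1^2}{4},\ \delta-\frac{\ell_1^2}{4}\Big\}\ge\min\Big\{c-\frac{c^2}{4},\ \delta^2-\frac{\delta^4}{4}\Big\}\ge\frac{\gamma}{L^2}.
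\]

\head{Verifying (C3).}
Write $y=1-t$ and $x=b-\beta$, with $0\le\beta\le b$. Then $y-x=\delta-t+\beta$, and \eqref{eq:sq2} gives
\[
B_x(y)-\gamma=(1-\ell_1+N)(t-s)^2-2\beta(t-s)+\beta^2+2\beta(\delta-s).
\]
Here $1-\ell_1+N\ge b$ and $2(\delta-s)\ge\delta$. If $b=0$, then $\beta=0$ and the right side is nonnegative. If $b>0$, it is at least
\[
-\frac{\beta^2}{b}+\beta^2+\beta\delta=\beta\delta\Big(1-\frac\beta b\Big)\ge0 .
\]
This proves Lemma~\ref{lem:pos}. \qed

\subsection{The negative eigenvalue -- Proof of Lemma~\ref{lem:neg}}

By \eqref{eq:Psi}, it suffices to find a certificate of level $\gamma:=L^2(\delta^2-\delta^4/4)$ for $\mu=-L$. Put
\[
m:=b\delta\le\frac14,\qquad\nu:=\max\{\delta,\ m(1+L)^2\}\le1 .
\]
The certificate is
\[
\ell(y):=\nu(y+L)+m(1-L^2)(y-L-2),\qquad R(y):=m(1-L^2)(y-L-1)^2,\qquad h:=\nu-\delta .
\]

\head{Verifying (C1).}
Substituting, and collecting the terms in $\nu$ and in $m$, we get
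\begin{align*}
T(t)&=t^2+\delta L^2+\frac{\nu L}{1+L}\,t(1-t)-mL(L+t)(1+t)\\
&=\delta^2L^2+\big(\nu-m(1+L)^2\big)\frac{Lt}{1+L}+\Big(1-\frac{L}{1+L}\big(\nu+m(1+L)\big)\Big)t^2 .
\end{align*}
We have $0\le\nu-m(1+L)^2\le\delta-m=\delta^2$. Also $\nu+m(1+L)\le3/2$, so the coefficient of $t^2$ is at least $(1-L/2)/(1+L)\ge(1+L)^{-2}$. Hence
\[
T(t)\ge\delta^2L^2-\delta^2L\,\frac{|t|}{1+L}+\frac{t^2}{(1+L)^2}\ge\delta^2L^2-\frac{\delta^4L^2}{4}=\gamma .
\]

\head{Verifying (C2).}
Here $\ell_1=\nu+m(1-L^2)$ and $\ell_1-r_1^2-h=\delta$. If $\nu=\delta$, then $0<\ell_1\le\delta+m=1-b^2$, and (C2) follows from \eqref{eq:slack}. Otherwise $\ell_1=2m(1+L)\le4m$, and
\[
\delta-\ell_1^2/4\ge\delta-4m^2\ge\delta-m=\delta^2\ge\gamma/L^2 .
\]

\head{Verifying (C3).}
Since $(y-L-1)^2-(y-L)(y-L-2)=1$,
\[
B_x(y)=(x-y)^2-\delta(y^2-L^2)+m(1-L^2)=\delta^2L^2+\big(by^2-2xy+x^2+b\delta\big).
\]
If $b=0$, then $x=0$ and the last bracket vanishes. If $b>0$, its minimum over $y$ is $\delta(b-x^2/b)\ge0$. So $B_x(y)\ge\delta^2L^2\ge\gamma$. This proves Lemma~\ref{lem:neg}. \qed

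\section{Threshold, constants and privacy -- Remaining proofs}\label{sec:cons}

{\bf Proof of Proposition~\ref{prop:beyond}.}
Write $b:=\lambda_{p+1}$ and let $\|E\|\le\eps$. By Weyl's inequality, each discarded eigenvalue of $\tA$ is at least $-\eps$ and has modulus at most $b+\eps$. Thus $-\eps I\preceq\tA-\tA_p\preceq(b+\eps)I$, while $0\preceq A-A_p\preceq bI$. The matrix $A_p-\tA_p=(\tA-\tA_p)-(A-A_p)-E$ therefore has norm at most $b+2\eps$.

The choice $E=\eps I$ gives error $\eps$. Now let $i\le p$ satisfy $\lambda_i\le b+2\eps$; when $\eps\ge\delta_p/2$, the index $i=p$ qualifies. Take $E:=\eps(I-2u_iu_i^\top)$. The $p$ eigenvalues $\lambda_j+\eps$ of $\tA$ with $j\le p+1$ and $j\ne i$ are at least $b+\eps\ge|\lambda_i-\eps|$. So one admissible truncation $\tA_p$ discards $u_i$, and then $\|(A_p-\tA_p)u_i\|=\lambda_i$. This gives the remaining claims. \qed

\head{Proof of Corollary~\ref{cor:const}.}
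(i) Put $\eta=\eps/\delta_p$ and $s=\eps x$ in \eqref{eq:omega}. Theorem~\ref{thm:main} becomes
\begin{equation}\label{eq:ratio}
\frac{\Omega_A(\eps)}{\eps}=\max_{0\le x\le1}\left\{\frac x2+\sqrt{\frac{x^2}{4}+\kappa\,\frac{\kappa-\eta x}{1-2\eta x}\,(1-x^2)}\right\}.
\end{equation}
Since $\kappa\ge1$, the expression in braces is nondecreasing in $\eta$. As $\eta\to0$, it converges uniformly to the larger root $\Lambda$ of
\[
\Lambda^2-x\Lambda-\kappa^2(1-x^2)=\kappa^2\Big(x-\frac{\Lambda}{2\kappa^2}\Big)^2+\Lambda^2\Big(1-\frac1{4\kappa^2}\Big)-\kappa^2=0 .
\]
This root is at most $2\kappa^2/\sqrt{4\kappa^2-1}$, with equality at $x=1/\sqrt{4\kappa^2-1}$.

(ii) Write $\delta:=\delta_p$ and $\eps:=\|E\|$, and assume $\eps>0$. Fix $s\in[0,\eps]$, and let $K=K(s)$ be as in \eqref{eq:K}. For $\kappa\ge1$, let $\Lambda_\kappa$ be the larger root of
\[
q_\kappa(\Lambda):=\Lambda^2-s\Lambda-\kappa\delta(\kappa\delta-s)K .
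\]
We have $\Lambda_1^2\ge\delta(\delta-s)K\ge\delta^2K/2\ge\delta^2K^2$. Hence
\[
q_\kappa(\kappa\Lambda_1)=\kappa(\kappa-1)\,s\,(\Lambda_1-\delta K)\ge0 .
\]
As $\kappa\Lambda_1\ge s/2$, it follows that $\Lambda_\kappa\le\kappa\Lambda_1$. Maximizing over $s$ gives
\[
\Omega_A(\eps)\le\kappa\,\omega(\delta,0,\eps)=\kappa\eps\,C(\eps/\delta)\le\kappa\eps\,C(\eta).
\]
The last step uses that $C$ is nondecreasing, which is part (i) with $\kappa=1$. If $\kappa=1$ and $\eps=\eta\delta$, both inequalities are equalities.

(iii) The function $C(\eta)$ is \eqref{eq:ratio} with $\kappa=1$, so its limit at $0$ is $2/\sqrt3$. At $x=1$ the expression in braces equals $1$. For $x<1$ and $\eta\uparrow1/2$, it increases to $x/2+\sqrt{1+x/2-x^2/4}$, whose supremum over $x<1$ is $(1+\sqrt5)/2$.

For $\eta=1/4$, the choice $x=2/3$ gives $C(1/4)\ge(2+\sqrt{29})/6>1.23$. For $\Lambda=1.24$ and $0\le x\le1$,
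\[
(\Lambda^2-x\Lambda)(4-2x)-(4-x)(1-x^2)=(1-x)(x-0.6)^2+4.28x^2-5.4752x+1.7904 .
\]
This is positive, because $5.4752^2<30<4\cdot4.28\cdot1.7904$. Hence $C(1/4)<1.24$. \qed

\head{Proof of Corollary~\ref{cor:dp}.}
(i) The change $E$ in the covariance matrix is a difference of two PSD matrices of norm at most $k$. So $\|E\|\le k$, and Theorem~\ref{thm:main} gives the bound. Let $E=k(e_+e_+^\top-e_-e_-^\top)$ be the extremal perturbation. If $\lambda_{p+1}\ge k$, then $A-ke_-e_-^\top$ is PSD, so it is the covariance matrix of some data set. Append $k$ copies of $e_-$ to get a data set with covariance matrix $A$. Replacing these copies by $e_+$ produces $E$.

(ii) With probability $1-o(1)$, we have $\|E\|\le2.001\sqrt n<\delta_p/2$ (Appendix~\ref{app}). Now apply Corollary~\ref{cor:const}, and note that $2.001\cdot(1+\sqrt5)/2<3.24$. \qed

\section{Conclusion and future work}

For a PSD matrix and noise below half the eigengap, the worst-case spectral error of rank-$p$ approximation equals that of the $2\times2$ matrix $\operatorname{diag}(\lambda_p,\lambda_{p+1})$. In this range, no bound in terms of $A$ and an upper bound on $\|E\|$ can improve on Theorem~\ref{thm:main}.

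Three questions are left open. For $\eps>\delta_p/2$, Proposition~\ref{prop:beyond} in general determines $\Omega_A(\eps)$ only up to a factor of three; is there a formula in terms of the whole spectrum? What is the exact worst case for rectangular or indefinite matrices, within the window of Theorem~\ref{thm:general}? Finally, for which functions $f$ does the truncated functional $\sum_{i\le p}f(\lambda_i)u_iu_i^\top$, studied in \cite{TVV}, also have a two-dimensional worst case?

\appendix
\section{Classical facts used in the proofs}\label{app}

{\bf Weyl's inequality} \cite[Chapter III]{Bhatia}. For symmetric $A$ and $E$, the $i$th largest eigenvalues of $A$ and $A+E$ differ by at most $\|E\|$. The same holds for the singular values of arbitrary matrices.

\head{Projections of equal rank.}
If $P$ and $\tP$ are orthogonal projections of the same rank, then $\|P(I-\tP)\|=\|(I-P)\tP\|$. Indeed, if the columns of $U$ and $\tilde U$ are orthonormal bases of the two ranges, both squared norms equal $1-\sigma_{\min}(U^\top\tilde U)^2$.

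\head{The Daleckii--Krein formula} \cite[Section V.3]{Bhatia}. Let $f$ be continuously differentiable and let $A=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$. The derivative at $A$ of $M\mapsto f(M)$, on symmetric matrices, is $H\mapsto D\circ H$. Here $D_{ij}=(f(\lambda_i)-f(\lambda_j))/(\lambda_i-\lambda_j)$, read as $f'(\lambda_i)$ when $\lambda_i=\lambda_j$. We use this only in Remark~\ref{rem:indef}, with $f(x)=x$ near $\pm a$ and $f(x)=0$ near $\pm b$.

\head{The norm of a Wigner matrix} \cite{BY}. For $E$ as in Corollary~\ref{cor:dp}(ii), $\|E\|/\sqrt n\to2$ in probability.

\end{document}
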